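\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\Bsc{\mathcal{B}}
\def\Dsc{\mathcal{D}}
\def\Esc{\mathcal{E}}
\def\Hsc{\mathcal{H}}
\def\Nsc{\mathcal{N}}
\def\mhat{\widehat{m}}
\def\Thetahat{\widehat{\Theta}}
\def\Omegahat{\widehat{\Omega}}
\def\op{\mathrm{op}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
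\providecommand{\keywords}[1]{{\small\textit{Keywords:} #1}}

\begin{document}

\title{Limits of Machine-Learning-Assisted Comparison of Regression Functions under Gaussian Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given machine learning fits with error $o(n^{-1/4})$, the tests of \citet{yan2025} detect a constant difference between two regression functions when it is of larger order than $n^{-1/4}$. We determine how far such guarantees can be improved for two samples of size $n$ with $p$-dimensional Gaussian covariates. The means and the well-conditioned covariance matrices are unknown, the density ratios have bounded fifth moments, and the residuals have bounded fourth moments. The regression functions are otherwise restricted only by a known bound $\delta=n^{-a}$, $0\le a<1/2$, on the error of the fits. The minimax separation is of order $n^{-1/2}$ if and only if $p=O(n^{1/2})$, and it is of order $\delta$ once $p\ge n^{1/2+\epsilon}$. Its exponent moves between these values within a logarithmic window of dimensions. For $p^{2}\asymp n(\log n)^{b}$ with $b\ge1$, the separation is $\delta^{1-\vartheta}n^{-\vartheta/2+o(1)}$, where $\vartheta=1/b$ for general alternatives, measured by a Gaussian kernel discrepancy, and $\vartheta=2/(b+1)$ for constant differences. The lower bounds come from an explicit example. The upper bounds use unbiased estimates of Taylor and Pad\'e polynomials in the log density ratio.
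\end{abstract}
\keywords{Comparison of regression functions; Covariate shift; High dimensionality; Minimax lower bound; Pad\'e approximation.}

\section{Introduction}
Whether two populations share a regression function is a basic question of statistical inference. For $l=1,2$, let $\Dsc^{(l)}=\{(Y_i^{(l)},X_i^{(l)})\}_{i=1}^{n}$ consist of independent copies of $(Y^{(l)},X^{(l)})\in\R\times\R^{p}$, the two samples being independent. Write $P_l$ for the law of $X^{(l)}$ and $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$. With $P_1$ and $P_2$ mutually absolutely continuous, the problem is to test
\begin{equation}\label{eq:null}
H_0:\ m^{(1)}=m^{(2)}\quad P_1\text{-almost surely}.
\end{equation}
The same hypothesis underlies the pooling of data sources and the transfer of a predictor to a new population. Under unconfoundedness, it states that a conditional average treatment effect is zero.

\citet{yan2025} test (\ref{eq:null}) by fitting each regression function with an arbitrary learner and applying a kernel statistic to its residuals in the other sample. Their tests are valid in every dimension if the fits have error $o_p(n^{-1/4})$, and they detect a constant difference of larger order than $n^{-1/4}$. To study power in high dimensions, these authors use a covariate model whose leading case is a pair of Gaussian laws with unknown means and covariance matrices. The tests themselves make no use of that model. If the two laws were known and overlapped, importance weighting would detect differences of order $n^{-1/2}$. We ask how much of this gap can be closed when the laws are Gaussian but unknown.

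Several lines of work bear on the question. \citet{sun2026} construct an orthogonal kernel test of (\ref{eq:null}) and show that it attains the minimax rate $n^{-1/2}$ in a model with a fixed common covariate law. As in \citet{chernozhukov2018}, its bias is the product of the regression error $\delta$ and the error of an estimated propensity score. Here that score is logistic with about $p^2/2$ coefficients. Inserting the parametric error $pn^{-1/2}$ gives no gain over $\delta$ once $p^2\ge n$. \citet{gu2026a} and \citet{gu2026b} improve the product bound when a nuisance function is close to a given class of small complexity. With no outcome model, root-$n$ estimators of treatment effects are available for sparse logistic scores \citep{wang2020} and for up to about $n^{2/3}$ coefficients \citep{su2023}. \citet{yadlowsky2022} debiases inverse probability weights when the number of coefficients is a fraction of $n$, and \citet{adil2025} study covariate-shifted means through learned density ratios. \citet{celentano2023} allow more coefficients than observations, with a linear outcome model. As for lower bounds, those of \citet{balakrishnan2023} and \citet{jin2024} perturb the nuisance functions on a fine partition. Such perturbations leave the Gaussian family and do not reveal a role for the dimension. \citet{zeng2024} obtain dimension-dependent bounds for discrete covariates, where homogeneous effects also permit faster rates.

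We find the minimax separation for every $p$, up to a factor $n^{o(1)}$, under the Gaussian, overlap and moment assumptions of Section \ref{sec:prelim}. For fits with error at most $\delta=n^{-a}$, $0\le a<1/2$, the conclusions are as follows.
\begin{itemize}
\item If $p\ge n^{1/2+\epsilon}$, no test improves on the order $\delta$, even against constant differences. In this range the boundary $n^{-1/4}$ of \citet{yan2025} cannot be lowered under their assumptions.
\item The order $n^{-1/2}$ is attainable exactly when $p=O(n^{1/2})$. For bounded responses, it is then attained with no learner.
\item If $p^2\asymp n(\log n)^b$ with $b\ge1$, the power of the logarithm sets the power of $n$ in the rate. At $\delta=n^{-1/4}$, the separation is $n^{-1/4-1/(4b)+o(1)}$ for general alternatives.
\item For $b>1$, constant differences are easier by a power of $n$. At $\delta=n^{-1/4}$, their separation is $n^{-1/4-1/(2b+2)+o(1)}$.
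\end{itemize}
Thus a polynomial improvement is possible even when the density ratio has many more parameters than there are observations and the regression functions have no structure.

\textit{Notation.} We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\KL$ for the Kullback--Leibler divergence, and $\ii$ for the imaginary unit. The variable $Z$ is standard normal. The constants $c,C>0$ may change between occurrences. They, and the meaning of ``large $n$'', depend only on the constants $M$ and $\alpha$ introduced below.

\section{Preliminaries}\label{sec:prelim}
This section specifies the model and two minimax separations. Fix $M>1$ and $\alpha\in(0,1/2)$. Let $k(x,x')=\exp\{-\|x-x'\|^2/(2\gamma^2)\}$ with $\gamma^2\ge p/M$, which covers the usual choice $\gamma^2\asymp p$. Let $\Hsc$ be its reproducing kernel Hilbert space and $\phi(x)=k(\cdot,x)$, so that $\|\phi(x)\|_{\Hsc}=1$. The population discrepancies of \citet{yan2025} can be written as
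\[
\Delta^{(l)}=\left\|\int(m^{(1)}-m^{(2)})\,\phi\,dP_l\right\|_{\Hsc}^2\quad(l=1,2).
\]
Following \citet{balakrishnan2023}, we treat the fits $\mhat^{(1)},\mhat^{(2)}$ as given functions. This amounts to conditioning on independent training data.

\begin{assumption}\label{a1}
For $l=1,2$, $P_l=\Nsc(\mu_l,\Sigma_l)$, and the eigenvalues of $\Sigma_l$ belong to $[M^{-1},M]$. Moreover, $\|dP_1/dP_2\|_{L^5(P_2)}\le M$ and $\|dP_2/dP_1\|_{L^5(P_1)}\le M$.
\end{assumption}
\begin{assumption}\label{a2}
For all $l,l'\in\{1,2\}$, $\E\{|Y^{(l)}-\mhat^{(l')}(X^{(l)})|^4\}\le M^4$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\mhat^{(1)}-m^{(1)}\|_{L^2(P_2)}\le\delta$ and $\|\mhat^{(2)}-m^{(2)}\|_{L^2(P_1)}\le\delta$.
\end{assumption}

Assumption \ref{a1} is the Gaussian case of Assumption 4 in \citet{yan2025}, with an overlap condition added. Assumption \ref{a3} is their cross-population condition with a general error level. If the responses lie in $[-1,1]$, Assumptions \ref{a2} and \ref{a3} hold with zero fits and $\delta=1$.

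An \emph{instance} is a pair of joint laws and a pair of fits satisfying these assumptions. A test may use the data, the fits and $(M,\delta,\gamma)$, but not $\mu_l$ or $\Sigma_l$. We consider two alternatives, indexed by $j$:
\begin{align*}
j=1:&\quad \Delta^{(1)}+\Delta^{(2)}\ge\rho^2;\\
j=2:&\quad m^{(1)}-m^{(2)}\equiv\theta\ \text{ for a constant with }|\theta|\ge\rho.
\end{align*}
Let $\rho_j$ be the infimum of those $\rho$ for which some test has error probability at most $\alpha$ at every instance satisfying $H_0$ and at every instance satisfying the $j$th alternative.

\section{Separation rates and the lower bound}\label{sec:lower}
Put $\lambda=\max(1,p^2/n)$ and, for $t>0$, define
\[
R_j(t)=\max_{d=0,1,2,\ldots}\ \frac{t^d}{d!}\min\left\{\frac{\lambda^d}{n},\ \frac{\delta^2}{(d!)^{j-1}}\right\}\quad(j=1,2).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, for large $n$, every $p\ge1$ and every $\delta\in[n^{-1/2},1]$,
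\[
cR_j(c)\le\rho_j^2\le CR_j(C)\quad(j=1,2).
\]
The lower bound holds already for responses in $\{-1,1\}$, zero fits, regression functions bounded by $\delta$, $\mu_1=\mu_2=0$ and $\Sigma_2=I_p$.
\end{theorem}

A maximizing index in $R_j(C)$ satisfies $C^d/d!\ge1/n$, and hence $d=O(\log n/\log\log n)$. The two bounds therefore always agree up to a factor $n^{o(1)}$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, let $\delta=n^{-a}$ with fixed $0\le a<1/2$, and let $n\to\infty$.
\begin{enumerate}[(i)]
\item For $j=1,2$, $\rho_j\asymp n^{-1/2}$ if and only if $p=O(n^{1/2})$.
\item If $p^2\asymp n(\log n)^b$ with fixed $b\ge1$, then
\[
\rho_1=n^{-a-\frac{1-2a}{2b}+o(1)},\qquad \rho_2=n^{-a-\frac{1-2a}{b+1}+o(1)}.
\]
For $0\le b\le1$, both separations are $n^{-1/2+o(1)}$.
\item For $j=1,2$, $\rho_j=o(\delta)$ if $p\le n^{1/2+o(1)}$, and $\rho_j\asymp\delta$ if $p\ge n^{1/2+\epsilon}$ with fixed $\epsilon>0$.
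\end{enumerate}
\end{corollary}

\begin{remark}
By the last sentence of Theorem \ref{thm:main}, the case $a=0$ also describes arbitrary responses in $[-1,1]$ with no learner. Under Assumption \ref{a1}, the separation for that problem tends to zero if and only if $p\le n^{1/2+o(1)}$. For instance, at $p^2\asymp n(\log n)^2$ it is $n^{-1/4+o(1)}$ for general alternatives and $n^{-1/3+o(1)}$ for constant differences.
\end{remark}

We now construct the example behind the lower bound. Let $p\ge n^{1/2}$ and fix $j\in\{1,2\}$, an integer $K\ge1$ and $\rho>0$.
\begin{enumerate}[(i)]
\item \emph{Covariates.} Let $h=\lfloor p/2\rfloor$ and write $x=(z,w)$ with $z,w\in\R^h$. If $p$ is odd, append an independent standard normal coordinate in both populations. Let $\Bsc$ be the set of $B\in\{-1,1\}^{h\times h}$ with $\|B\|_{\op}\le C_0h^{1/2}$. The absolute constant $C_0\ge1$ is chosen so that $\Bsc$ contains at least half of all sign matrices \citep[Theorem 4.4.5]{vershynin2018}. Fix $r=r(M)\in(0,1/(2C_0)]$ with $e^{4r^2}\le M$. Take $P_2=\Nsc(0,I_p)$, and let $P_1$ be given by
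\[
w\sim\Nsc(0,I_h),\qquad z\mid w\sim\Nsc(v,I_h),\qquad v=rBw/h.
\]
\item \emph{Link functions.} Let
\[
S_1(y)=y^K,\qquad S_2(y)=\sum_{i=K}^{2K-1}\binom{2K-1}{i}y^i(1-y)^{2K-1-i},
\]
and note that $1-S_2(y)=S_2(1-y)$. With $\omega=K^{-1/2}$ and $s\in[r/2,1]$, define
\[
F_s(\zeta)=S_j\left(\frac{\sin\omega\zeta}{\sin\omega s}\right)=\sum_{|\nu|\le jK}a_\nu e^{\ii\nu\omega\zeta},\qquad
\psi_s(\zeta)=\sum_{|\nu|\le jK}a_\nu e^{\nu^2\omega^2/2}e^{\ii\nu\omega\zeta}.
\]
Then $\psi_s$ is real on $\R$ and $\E\{\psi_s(\zeta+Z)\}=F_s(\zeta)$, with $F_s(0)=0$ and $F_s(s)=1$.
\item \emph{Regression function.} Set $m_B(x)=\rho\,\psi_{\|v\|}(v^\top z/\|v\|)$ if $\|v\|\in[r/2,1]$, and $m_B(x)=0$ otherwise.
\item \emph{Mixtures.} Take zero fits and responses in $\{-1,1\}$, and draw $B$ uniformly from $\Bsc$. Let $\PP$ and $\QQ$ be the laws of the data when $(m^{(1)},m^{(2)})$ is as follows:
\[
\begin{array}{c|cc}
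 & \PP & \QQ\\ \hline
j=1 & (0,m_B) & (0,0)\\
j=2 & (m_B,m_B) & (\rho,0)
\end{array}
\]
\end{enumerate}
For $j=2$, the null hypothesis holds under $\PP$, but the covariate shift makes the two response means differ by almost $\rho$. The next result shows that this can be indistinguishable from a true constant difference.

\begin{theorem}\label{thm:example}
Let $p\ge n^{1/2}$, $0<\delta\le1$ and $q=\max(\lambda^{-1},n^{-1/5})$. There is $C_1=C_1(M)>1$ such that the following holds for large $n$ whenever $1\le K\le(C_1q)^{-1}$ and $\rho^2\le\delta^2(C_1K^j)^{-K}$.
\begin{enumerate}[(a)]
\item Every component of $\PP$ and $\QQ$ satisfies Assumptions \ref{a1}--\ref{a3}, with $\sup_x|m^{(l)}(x)|\le\delta/2$.
\item For $j=1$, every component of $\PP$ has $\Delta^{(1)}\ge\rho^2/C_1$.
\item $\KL(\PP\,\|\,\QQ)\le n\rho^2(C_1qK)^K+C_1/n$.
\end{enumerate}
\end{theorem}

The proof combines two facts. The data carry only $O(n)$ bits about the $h^2$ signs in $B$, so two posterior draws of $v$ have inner product $O(q)$. The link functions have no Hermite coefficients of degree below $K$, so their correlation involves the $K$th power of this inner product. The first step adapts a use of hypercontractivity from communication complexity \citep{gavinsky2008}. The second uses the idea of the information exponent in single-index models \citep{benarous2021}.

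\begin{remark}
Let $p\ge n^{1/2+\epsilon}$, $\gamma^2\asymp p$ and $0<\rho=o(n^{-1/4})$. Take $j=2$, a fixed $K$ with $nq^K\to0$, and $\delta=\rho(C_1K^2)^{K/2}$. The zero fit then has error $o(n^{-1/4})$ in supremum norm, the conditional variances lie in $[3/4,1]$, and Assumptions 1--4 of \citet{yan2025} all hold. By (c), $\KL(\PP\,\|\,\QQ)\to0$. A test with asymptotic level $\alpha$ along all null sequences meeting those assumptions therefore has asymptotic power at most $\alpha$ along some sequence with $m^{(1)}-m^{(2)}\equiv\rho$. Their Theorem 4 gives consistency for bounded constant differences with $n^{1/4}\rho\to\infty$, so that boundary is sharp.
\end{remark}

\section{Test statistic and the upper bound}\label{sec:upper}
When $\lambda>n^{1/5}$, an unweighted average of residuals attains the bound in Theorem \ref{thm:main}. In this section, let $\lambda\le n^{1/5}$, so that $p\le n^{3/5}$, and write $\ell=\log(dP_1/dP_2)$. We estimate polynomials in $\ell$ without bias, and never require a consistent estimate of $\ell$. Unbiased estimation of an approximating polynomial is a classical device \citep{lepski1999}, and Taylor expansions built from independent blocks appear in \citet{koltchinskii2023}. Related higher-order corrections are developed by \citet{robins2008} and \citet{kong2018}.

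Fix $j\in\{1,2\}$ and an even integer $0\le K\le\log n$. For $j=2$, replace $\Hsc$ by $\R$ and $\phi$ by the constant $1$. Divide each sample into three parts of size $n'=\lfloor n/3\rfloor$.
\begin{enumerate}[(i)]
\item From the first parts, compute the sample covariance matrices $\widehat\Sigma_1,\widehat\Sigma_2$ and the sample mean $\widehat\mu_2$. Obtain $\widetilde D$ by soft-thresholding the eigenvalues of $\widehat\Sigma_2^{-1}-\widehat\Sigma_1^{-1}$ at $\tau=1/\log n$, and set
\[
\ell_0(x)=\tfrac12\{(x-\widehat\mu_2)^\top\widetilde D(x-\widehat\mu_2)-\tr(\widetilde D\widehat\Sigma_2)\},\qquad u=\ell-\ell_0.
\]
This step only removes the large eigenvalues of the Hessian of $\ell$. The remainder $u$ need not be small.
\item For a block of $N$ covariate vectors with mean $\bar X$ and $W=\sum_i(X_i-\bar X)(X_i-\bar X)^\top$, let $\Omegahat=(N-p-2)W^{-1}$ and
\begin{equation}\label{eq:ghat}
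\widehat g(x)=-\frac12\left\{(x-\bar X)^\top\Omegahat(x-\bar X)-\frac pN+\log\det W-\sum_{i=1}^p\E(\log\chi^2_{N-i})\right\}.
\end{equation}
For each $d=1,\ldots,K$, divide the second part of each sample into $d$ blocks of size $\lfloor n'/d\rfloor$. Let $\widehat\ell_{d,i}$ be (\ref{eq:ghat}) for the $i$th block of sample 1 minus (\ref{eq:ghat}) for the $i$th block of sample 2. Put $U_0=1$ and $U_d=\prod_{i=1}^d(\widehat\ell_{d,i}-\ell_0)$.
\item With $J=(j-1)K$, define the polynomials
\[
Q_1(t)=\frac{1}{(jK)!}\int_0^\infty y^K(y-t)^Je^{-y}dy,\qquad Q_2(t)=\frac{1}{(jK)!}\int_0^\infty(y+t)^Ky^Je^{-y}dy.
\]
Form $\widehat Q_l(x)$ by replacing each power $t^d$ in $Q_l$ with $U_d(x)$.
\item Summing over the third parts, compute
\begin{align*}
\Thetahat&=\frac1{n'}\sum_i\{Y_i^{(1)}-\mhat^{(2)}(X_i^{(1)})\}\widehat Q_1(X_i^{(1)})\phi(X_i^{(1)})\\
&\quad-\frac1{n'}\sum_i\{Y_i^{(2)}-\mhat^{(2)}(X_i^{(2)})\}e^{\ell_0(X_i^{(2)})}\widehat Q_2(X_i^{(2)})\phi(X_i^{(2)}).
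\end{align*}
\end{enumerate}
The target of this statistic is $\Theta=\int(m^{(1)}-m^{(2)})Q_1(u)\phi\,dP_1$, which vanishes under $H_0$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $\lambda\le n^{1/5}$ and $n$ is large. There is an event $\Esc$, determined by the first parts and of probability at least $1-Cn^{-1/30}$, on which
\[
\left\{\E\left(\|\Thetahat-\Theta\|_{\Hsc}^2\mid\text{first parts}\right)\right\}^{1/2}\le \mathfrak e_K:=\frac{C_2}{n^{1/2}}\sum_{d=0}^K\left\{\frac{(C_2\lambda)^d}{d!}\right\}^{1/2}+\frac{C_2^{K+1}\delta}{(K!)^{j/2}},
\]
where $C_2=C_2(M)\ge1$. For $j=1$, $\|\Theta\|_{\Hsc}^2=\Delta^{(1)}$. For $j=2$ and $m^{(1)}-m^{(2)}\equiv\theta$, we have $|\Theta|\ge c|\theta|$ on $\Esc$.
\end{theorem}

Let $K^*$ be the largest integer $d\le\log n$ with $\lambda^d(d!)^{j-1}\le n\delta^2$, and let $K$ be the even member of $\{K^*-1,K^*\}$. We reject $H_0$ if $\|\Thetahat\|_{\Hsc}>2\alpha^{-1/2}\mathfrak e_K$. For $j=1$, we repeat the procedure with the samples exchanged and reject if either version does.

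\begin{remark}
The ratio $Q_2/Q_1$ is the classical Pad\'e approximant of $e^t$ of type $(K,J)$. For general alternatives, the target is an integral against $P_1$. Sample 1 is left unweighted, and $Q_2$ is the Taylor polynomial, with error of order $t^{K+1}$. A constant difference can be measured under any covariate law, so both samples may be reweighted. The error is then of order $t^{2K+1}$, while the variance bound is unchanged. This accounts for the two exponents in Corollary \ref{cor}(ii).
\end{remark}

\section{Discussion}
The lower bounds hold in every larger model, in particular without overlap or Gaussianity. The upper bounds use both conditions, and the tests require $M$ and $\delta$. Their critical values come from Chebyshev's inequality and are meant to establish rates, so a practical calibration remains to be developed. Two further questions are left open. One is the factor $n^{o(1)}$ in the intermediate regime. The other is whether the same rates are attainable for covariates that are linear transformations of independent non-Gaussian components.

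\begin{appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Technical details}

\subsection{The example}
Given $w$, the density of $P_1$ with respect to $P_2$ is $L_v(z)=\exp(v^\top z-\|v\|^2/2)$. The matrix $r^2B^\top B/h^2$ has trace $r^2$ and operator norm at most $1/h$. Hence, for large $n$,
\begin{equation}\label{eq:mgfv}
\E(e^{t\|v\|^2})=\det(I-2tr^2B^\top B/h^2)^{-1/2}\le e^{2tr^2}\quad(0\le t\le10).
\end{equation}
Since $\sin\omega s\ge\omega r/4$, we also have, for real $t$ and complex $\zeta$,
\begin{equation}\label{eq:sine}
\frac{|\sin\omega(t+\zeta)-\sin\omega t|}{\sin\omega s}\le\frac4r|\zeta|e^{|\zeta|}.
\end{equation}

\begin{lemma}\label{lem:link}
Let $s,s'\in[r/2,1]$. Then $\sup_{t\in\R}|\psi_s(t)|^2\le(CK^j)^K$. Let $(Z,Z')$ be jointly standard normal with correlation $\varrho$, and let $\beta,\beta'\in\R$ satisfy $\max(|\varrho|,|\beta|,|\beta'|)\le\epsilon\le1/K$. Then
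\[
|\E\{f_s(\beta+Z)f_{s'}(\beta'+Z')\}|\le(C\epsilon K)^K
\]
for $f_s=\psi_s$ and, when $j=2$, also for $f_s=\psi_s(s+\cdot)-1$.
\end{lemma}
\begin{proof}
The polynomial $S_j$ has degree at most $jK$, is divisible by $y^K$, and has coefficients of absolute sum at most $9^K$. Thus $\sum_\nu|a_\nu|\le9^K(4K^{1/2}/r)^{jK}$. As $\nu^2\omega^2/2\le2K$, the first claim follows.

Let $H_s(\zeta)=\E\{f_s(\zeta+Z)\}$, which equals $F_s(\zeta)$ or $F_s(s+\zeta)-1$. We have $|S_j(y)|\le9^K|y|^K\max(1,|y|)^K$. Apply (\ref{eq:sine}) with $t=0$ in the first case. In the second case, apply it with $t=s$ and use $1-S_2(y)=S_2(1-y)$. Either way,
\[
|H_s(\zeta)|\le C^K|\zeta|^Ke^{3K|\zeta|}\quad(\zeta\in\mathbb C).
\]
Expansion in Hermite polynomials gives
\[
\E\{f_s(\beta+Z)f_{s'}(\beta'+Z')\}=\sum_{d\ge0}\frac{\varrho^d}{d!}H_s^{(d)}(\beta)H_{s'}^{(d)}(\beta').
\]
Let $\Xi$ be standard complex normal, so that $\E(\Xi^d\bar\Xi^{d'})=d!\,1\{d=d'\}$, and put $V=1+|\Xi|$. Since $|\beta+\epsilon^{1/2}\Xi|\le\epsilon^{1/2}V$ and $\epsilon\le1/K$,
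\[
\sum_{d\ge0}\frac{\epsilon^d}{d!}|H_s^{(d)}(\beta)|^2=\E\{|H_s(\beta+\epsilon^{1/2}\Xi)|^2\}\le C^{2K}\epsilon^K\E(V^{2K}e^{6K^{1/2}V})\le(C\epsilon K)^K.
\]
The last step uses $V^{2K}\le(8K)^Ke^{V^2/8}$, $6K^{1/2}V\le V^2/8+72K$ and $\E(e^{V^2/4})\le2e^{1/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:overlap}
Suppose that $|m_B|\le1/2$, and let $\Dsc$ be the data under $\PP$ with one observation removed. Let $B,B'$ be conditionally independent draws from the posterior given $\Dsc$. Let $w\sim\Nsc(0,I_h)$ be independent of these, and put $v=rBw/h$ and $v'=rB'w/h$. For large $n$, with probability at least $1-Cn^{-2}$,
\[
\|v\|,\|v'\|\in[r/2,1]\quad\text{and}\quad|v^\top v'|\le Cq.
\]
\end{lemma}
\begin{proof}
Let $f_B$ be the density of $\Dsc$ given $B$, relative to standard normal covariates and independent fair signs. Let $\bar f$ be its average over $\Bsc$. Each response contributes a factor of at most $2$ to $f_B$. Under the joint law of $(B,\Dsc)$, (\ref{eq:mgfv}) therefore gives
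\[
\E\{f_B(\Dsc)\}\le(4e^{2r^2})^n\le e^{2n},\qquad \E\{1/\bar f(\Dsc)\}\le1.
\]
The posterior density $\pi$, relative to the uniform law on all sign matrices, is at most $2f_B/\bar f$. By Markov's inequality, $\pi(B)\le e^{5n}$ with probability at least $1-2e^{-n}$. The same holds for $B'$.

We use the Bonami--Beckner inequality in the following form \citep[Chapter 9]{odonnell2014}. If $\sigma,\sigma'$ are independent and uniform on a discrete cube, $f$ is real-valued and $|y|\le1$, then
\[
\E\Big\{f(\sigma)f(\sigma')\prod_i(1+y\sigma_i\sigma_i')\Big\}\le\big\{\E|f(\sigma)|^{1+|y|}\big\}^{2/(1+|y|)}.
\]
Take $f=\pi1\{\pi\le e^{5n}\}$ and $y=\tanh t$. The right side is at most $e^{10n|t|}$, because $f$ has mean at most one. Since $e^{t\sigma_i\sigma'_i}=(1+y\sigma_i\sigma_i')\cosh t$,
\[
\E\left[e^{t\tr(B^\top B')}1\{\pi(B)\le e^{5n},\ \pi(B')\le e^{5n}\}\mid\Dsc\right]\le e^{h^2t^2/2+10n|t|}\quad(t\in\R).
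\]
Chernoff's bound yields $|\tr(B^\top B')|\le10n+2h(\log n)^{1/2}\le Ch^2q$ with probability at least $1-2n^{-2}-4e^{-n}$.

Now fix $B,B'\in\Bsc$ and put $A=r^2B^\top B'/h^2$. Then $v^\top v'=w^\top Aw$, $\|A\|_{\op}\le1/h$ and $\|A\|_F\le h^{-1/2}$. By the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin2018}, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:hw}
|w^\top Aw-\tr A|\le C\{\|A\|_F(\log n)^{1/2}+\|A\|_{\op}\log n\}\le Cn^{-1/5}.
\end{equation}
This bounds $v^\top v'$. With $B'=B$, it also shows that $\|v\|^2=r^2+O(n^{-1/5})$, and likewise for $v'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
(a) The law $P_1$ is the image of $\Nsc(0,I_p)$ under a linear map within $h^{-1/2}$ of the identity in operator norm. This gives the eigenvalue condition for large $n$. The fifth moments of both density ratios equal $\E(e^{10\|v\|^2})\le e^{20r^2}\le M^5$. For large enough $C_1$, Lemma \ref{lem:link} gives $|m_B|\le\delta/2$, and also $\rho\le\delta/2$. Assumptions \ref{a2} and \ref{a3} follow.

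(b) Since $\|\phi(0)\|_{\Hsc}=1$, we have $(\Delta^{(1)})^{1/2}\ge\int m_B(x)k(x,0)\,dP_1(x)$. With $\sigma^2=\gamma^2/(1+\gamma^2)$,
\[
e^{-\|z\|^2/(2\gamma^2)}\Nsc(v,I_h)(dz)=\sigma^he^{-\|v\|^2/\{2(1+\gamma^2)\}}\Nsc(\sigma^2v,\sigma^2I_h)(dz).
\]
Fix $w$ with $s=\|v\|\in[r/2,1]$. Under the normal law on the right, the mean of $m_B/\rho$ is
\[
\E\{\psi_s(\sigma^2s+\sigma Z)\}=\E\{F_s(s+\zeta)\},\qquad \zeta=-(1-\sigma^2)s+\ii(1-\sigma^2)^{1/2}Z,
\]
as one checks for each exponential in $\psi_s$. Here $|\zeta|\le(M/p)^{1/2}(1+|Z|)$. For $j=1$, (\ref{eq:sine}) gives
\[
|F_s(s+\zeta)-1|\le(1+4r^{-1}|\zeta|e^{|\zeta|})^K-1\le e^{CK|\zeta|}-1.
\]
As $Kp^{-1/2}\le n^{1/5-1/4}\to0$, the mean is at least $1/2$ for large $n$. Other values of $w$ contribute zero. By (\ref{eq:hw}), the event that $\|v\|\in[r/2,1]$ and $\|w\|^2\le2h$ has probability at least $1/2$. On this event, the remaining factors in the integral are bounded below, because $\gamma^2\ge p/M$. The integral is therefore at least $c\rho$.

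(c) The covariates have the same joint law under $\PP$ and $\QQ$. Under $\QQ$, the responses are independent of each other and of the covariates, with mean $\theta_l\in\{0,\rho\}$ in sample $l$. For laws on $\{-1,1\}$ with means $t$ and $\theta_l$, the divergence is at most $(t-\theta_l)^2/(1-\theta_l^2)\le2(t-\theta_l)^2$. Apply the chain rule, revealing all covariates first and then the responses one at a time. Jensen's inequality allows us to condition on all other responses at each step, which gives
\begin{equation}\label{eq:chain}
\KL(\PP\,\|\,\QQ)\le2n(I_1+I_2),\qquad I_l=\E\big([\E\{G_B(X)\mid X,\Dsc\}]^2\big).
\end{equation}
Here expectations and $m^{(l)}$ refer to $\PP$, $X=(z,w)$ is the covariate of one observation in sample $l$, $\Dsc$ consists of all other observations, and $G_B=m^{(l)}-\theta_l$. Note that $|G_B|\le1$.

Let $B,B',B''$ be conditionally independent posterior draws given $\Dsc$. Let $v,v',v''$ be the corresponding vectors for an independent $w$. By Lemma \ref{lem:overlap}, outside an event of probability $Cn^{-2}$, their norms lie in $[r/2,1]$ and their pairwise inner products are at most $Cq$ in absolute value. Call this the good event. For large enough $C_1$, the condition $K\le(C_1q)^{-1}$ permits the uses of Lemma \ref{lem:link} below with $\epsilon=Cq$.

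For $l=2$, $X$ is independent of the hidden matrix and of $\Dsc$. Thus $I_2=\E\{m_B(X)m_{B'}(X)\}$. On the good event, integrate over $z$ and apply Lemma \ref{lem:link} with $\beta=\beta'=0$. This gives $I_2\le\rho^2(CqK)^K+Cn^{-2}$.

For $l=1$ and $j=1$, we have $I_1=0$. For $l=1$ and $j=2$, write $\langle\cdot\rangle$ for the posterior mean given $\Dsc$, with $(z,w)$ held fixed. Bayes' formula gives
\[
I_1=\E\int\frac{\langle G_BL_v\rangle^2}{\langle L_v\rangle}\,\Nsc(0,I_h)(dz).
\]
The integral is at most one, so the event $\|w\|^2>2h$ contributes at most $e^{-ch}\le Cn^{-2}$. On its complement, $\|v\|\le1$ for every $B\in\Bsc$. There we use $1/\langle L_v\rangle\le\langle1/L_v\rangle$ and
\[
L_vL_{v'}/L_{v''}=\exp(v^\top v'-v^\top v''-v'^\top v''+\|v''\|^2)\,L_{v+v'-v''}.
\]
It follows that
\[
I_1\le Cn^{-2}+e^4\,\E\left|\int G_BG_{B'}\,\Nsc(v+v'-v'',I_h)(dz)\right|.
\]
Under this normal law, $v^\top z/\|v\|=\|v\|+\beta+Z$ with $\beta=v^\top(v'-v'')/\|v\|$, and similarly for $v'$. The two normal variables have correlation $v^\top v'/(\|v\|\|v'\|)$. On the good event, this correlation and both shifts are $O(q)$. Lemma \ref{lem:link} with $f_s=\psi_s(s+\cdot)-1$ now gives $I_1\le\rho^2(CqK)^K+Cn^{-2}$. Substitution in (\ref{eq:chain}) proves (c).
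\end{proof}

\subsection{The test statistic}
\begin{lemma}\label{lem:logdens}
Compute (\ref{eq:ghat}) from $N\ge4p+10$ independent draws from $P=\Nsc(\mu,\Sigma)$, and let
\[
\widetilde g(x)=\widehat g(x)+\tfrac12\{(x-\mu)^\top\Sigma^{-1}(x-\mu)+\log\det\Sigma\}.
\]
Then $\E\{\widetilde g(x)\}=0$ and, for every $f\in L^2(P)$,
\[
\E\{\widetilde g(x)^2\}\le\frac CN\{p^2+\|\Sigma^{-1/2}(x-\mu)\|^4\},\qquad
\E\left(\int f\widetilde g\,dP\right)^2\le C\left(\frac1N+\frac{p^2}{N^2}\right)\|f\|_{L^2(P)}^2.
\]
\end{lemma}
\begin{proof}
By affine equivariance, take $\mu=0$ and $\Sigma=I$. Then $W$ is Wishart with $N-1$ degrees of freedom and is independent of $\bar X$. Its determinant is a product of independent $\chi^2_{N-i}$ variables, $i=1,\ldots,p$. We have
\begin{equation}\label{eq:decomp}
-2\widetilde g(x)=\tr\{(\Omegahat-I)(xx^\top-I)\}-2x^\top\Omegahat\bar X+T_1+T_2,
\end{equation}
where $T_1=\tr(\Omegahat-I)+\log\det W-\E(\log\det W)$ and $T_2=\bar X^\top\Omegahat\bar X-p/N$. With $\kappa=N-p-2$, the inverse Wishart moments \citep{vonrosen1988} give $\E(\Omegahat)=I$ and, for symmetric $A$,
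\begin{equation}\label{eq:wishart}
\var\{\tr(A\Omegahat)\}=\frac{2(\tr A)^2+2\kappa\tr(A^2)}{(\kappa+1)(\kappa-2)}\le\frac CN\|A\|_F^2.
\end{equation}
Every term of (\ref{eq:decomp}) thus has mean zero. By (\ref{eq:wishart}), $\E\{\tr(\Omegahat^2)\}\le Cp$, and rotation invariance gives $\|\E(\Omegahat^2)\|_{\op}\le C$. Hence
\[
\E\{(x^\top\Omegahat\bar X)^2\}\le C\|x\|^2/N,\qquad \var(T_2)=[2\E\{\tr(\Omegahat^2)\}+\var(\tr\Omegahat)]/N^2\le Cp/N^2.
\]

The leading terms in $\var(T_1)$ cancel. Both $\var(\tr\Omegahat)$ and $\var(\log\det W)$ equal $2p/N+O(p^2/N^2)$, by (\ref{eq:wishart}) and $\var(\log\chi^2_\nu)=2/\nu+O(\nu^{-2})$. The Wishart laws form an exponential family in the degrees of freedom $\nu$, with statistic $(\log\det W)/2$. Differentiating $\E(\tr W^{-1})=p/(\nu-p-1)$ in $\nu$ gives $\cov(\tr\Omegahat,\log\det W)=-2p/\kappa$. Therefore $\var(T_1)\le Cp^2/N^2$.

The pointwise bound follows from $\|xx^\top-I\|_F^2\le\|x\|^4+p$. For the other bound, integrate (\ref{eq:decomp}) against $f$. By Bessel's inequality, $\|\int f(x)(xx^\top-I)dP\|_F^2$, $\|\int f(x)x\,dP\|^2$ and $(\int f\,dP)^2$ are each at most $2\|f\|^2_{L^2(P)}$.
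\end{proof}

Assumption \ref{a1} has two consequences that we use below. First, $\int e^{|\ell|}dP_l\le1+M^2$, so $\|\ell\|_{L^2(P_l)}\le C$. The Hessian of $\ell$ is $D=\Sigma_2^{-1}-\Sigma_1^{-1}$. The variance of $\ell$ under $P_2$ is at least $\|D\|_F^2/(2M^2)$, and its mean under $P_1$ is at least $\|\mu_1-\mu_2\|^2/(2M)$. Hence
\begin{equation}\label{eq:close}
\|D\|_F+\|\mu_1-\mu_2\|\le C.
\end{equation}
Second, a polynomial $f$ of degree at most two satisfies $\|f\|_{L^4(P_l)}\le3\|f\|_{L^2(P_l)}$ by Gaussian hypercontractivity. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:equiv}
\|f\|^2_{L^2(P_{l'})}\le9M\|f\|^2_{L^2(P_l)}\quad(l,l'=1,2).
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $p\le n^{3/5}$ and $\Esc=\{\|\widehat\mu_2-\mu_2\|+\sum_l\|\widehat\Sigma_l-\Sigma_l\|_{\op}\le n^{-1/6}\}$. Under Assumption \ref{a1}, this event has probability at least $1-Cn^{-1/30}$. On $\Esc$, for large $n$ and $l=1,2$,
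\[
\|e^{|u|}\|_{L^{45}(P_l)}\le C,\qquad\|u\|_{L^s(P_l)}\le Cs^{1/2}\quad(1\le s\le40\log n).
\]
\end{lemma}
\begin{proof}
The sum defining $\Esc$ has mean at most $C(p/n)^{1/2}\le Cn^{-1/5}$ \citep[Theorem 4.7.1]{vershynin2018}, so Markov's inequality gives the probability bound. On $\Esc$, $\|\widehat\Sigma_2^{-1}-\widehat\Sigma_1^{-1}-D\|_{\op}\le\tau/2$. By Weyl's inequality, the ordered eigenvalues of $\widetilde D$ and $D$ satisfy $|\widetilde d_i|\le|d_i|1\{|d_i|\ge\tau/2\}$. Together with (\ref{eq:close}), this gives
\[
\|\widetilde D\|_F\le C,\qquad\sum_i|\widetilde d_i|\le C/\tau,\qquad\|\widetilde D-D\|_{\op}\le2\tau.
\]
Under $P_2$, $\ell_0$ therefore has mean $O(n^{-1/6}\log n)$ and bounded variance. By (\ref{eq:equiv}), $\|u\|_{L^2(P_l)}\le C$ for both $l$.

In standardized coordinates $y$ under $P_l$, write $u=u_0+\beta^\top y+y^\top Ay-\tr A$ with $A$ symmetric. Then $u_0^2+\|\beta\|^2+2\|A\|_F^2\le C$ and $\|A\|_{\op}\le M\tau$. Diagonalizing $A$ shows that
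\[
\log\int e^{tu}dP_l\le tu_0+t^2(\|\beta\|^2+2\|A\|_F^2)\quad\text{for }|t|\le(\log n)/(4M).
\]
The choice $t=\pm45$ proves the first bound. For the second, take $t=\pm s^{1/2}$ and use $|u|^s\le s^{s/2}\exp(s^{1/2}|u|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the first parts and suppose that $\Esc$ occurs. Every block has size at least $n/(4d)\ge4p+10$ for large $n$. By Lemma \ref{lem:logdens}, the factors of $U_d(x)$ are independent with mean $u(x)$, so $\E\{\widehat Q_l(x)\}=Q_l\{u(x)\}$.

\emph{Bias.} Since $e^{\ell_0}dP_2=e^{-u}dP_1$,
\[
\E(\Thetahat)-\Theta=\int(m^{(2)}-\mhat^{(2)})\{Q_1(u)-e^{-u}Q_2(u)\}\phi\,dP_1.
\]
A change of variable in the definition of $Q_2$ gives
\[
|Q_1(t)-e^{-t}Q_2(t)|=\frac1{(jK)!}\left|\int_0^ty^K(y-t)^Je^{-y}dy\right|\le\frac{|t|^{jK+1}e^{|t|}}{(jK)!}.
\]
By Assumption \ref{a3}, H\"older's inequality, Lemma \ref{lem:pilot} and $d^d\le e^dd!$,
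\[
\|\E(\Thetahat)-\Theta\|_{\Hsc}\le\frac{C\delta\{C(jK+1)\}^{(jK+1)/2}}{(jK)!}\le\frac{C^{K+1}\delta}{\{(jK)!\}^{1/2}}\le\frac{C^{K+1}\delta}{(K!)^{j/2}}.
\]

\emph{Variance.} Fix a sample $l$. Let $\xi=Y^{(1)}-\mhat^{(2)}(X^{(1)})$ if $l=1$, and $\xi=\{Y^{(2)}-\mhat^{(2)}(X^{(2)})\}e^{\ell_0(X^{(2)})}$ if $l=2$. Since $e^{\ell_0}=e^\ell e^{-u}$ and $1/4+1/5+1/45=17/36$, H\"older's inequality gives $\E(|\xi|^{36/17})\le C$. For $1\le d\le K$, Lemma \ref{lem:logdens} and (\ref{eq:close}) imply
\[
\Gamma_d(x):=\E[\{\widehat\ell_{d,1}(x)-\ell_0(x)\}^2]\le u(x)^2+Cd\,(p^2+\|x-\mu_l\|^4)/n.
\]
Lemma \ref{lem:pilot} and the moments of the chi-squared law give $\|\Gamma_d\|_{L^{18d}(P_l)}\le Cd+Cd(p+d)^2/n\le Cd\lambda$. Another application of H\"older's inequality yields
\begin{equation}\label{eq:moment}
\E\{\xi^2\Gamma_d(X^{(l)})^i\}\le C(Cd\lambda)^i\quad(i=0,\ldots,d).
\end{equation}

Consider $V_d=(n')^{-1}\sum_i\xi_iU_d(X_i^{(l)})\phi(X_i^{(l)})$, and let variances in $\Hsc$ mean expected squared norms after centering. By (\ref{eq:moment}), the expected conditional variance of $V_d$ given the second parts is at most $C(Cd\lambda)^d/n$. Its conditional mean is $\int fU_d\phi\,dP_l$, where $f(x)=\E(\xi\mid X^{(l)}=x)$. The Efron--Stein inequality, applied to the $d$ independent factors, gives
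\[
\var\left(\int fU_d\phi\,dP_l\right)\le d\,\E\left\|\int fU'(\widehat\ell_{d,1}-\ell)\phi\,dP_l\right\|_{\Hsc}^2,
\]
where $U'$ is the product of the other $d-1$ factors. The function $\widehat\ell_{d,1}-\ell$ is a difference of two errors $\widetilde g$, one from each population, and both are independent of $U'$.

The last bound in Lemma \ref{lem:logdens} applies to both errors with integration and norm taken under $P_l$. Indeed, each error is a quadratic polynomial. By (\ref{eq:equiv}) and the Riesz theorem, integration of such polynomials against $f_0\,dP_l$ equals integration against some $f_1\,dP_{l'}$ with $\|f_1\|_{L^2(P_{l'})}\le C\|f_0\|_{L^2(P_l)}$. Condition on $U'$, apply the bound to each coordinate in an orthonormal basis of $\Hsc$, and sum. Using (\ref{eq:moment}), we obtain
\[
\var\left(\int fU_d\phi\,dP_l\right)\le d\cdot\frac{Cd^2\lambda}{n}\int f^2\Gamma_d^{d-1}dP_l\le\frac{Cd^2(Cd\lambda)^d}{n}.
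\]
Hence $\var(V_d)\le C(C\lambda)^dd!/n$, which also holds for $d=0$. The coefficients of $t^d$ in $Q_1$ and $Q_2$ are at most $\binom Kd(jK-d)!/(jK)!\le1/d!$ in absolute value. Minkowski's inequality and the bias bound now give $\mathfrak e_K$.

\emph{Signal.} For $j=1$, $Q_1=1$, so $\|\Theta\|_{\Hsc}^2=\Delta^{(1)}$. For $j=2$, $\Theta=\theta\int Q_1(u)\,dP_1$, and the case $K=0$ is immediate. For even $K\ge2$, $Q_1(t)=\E\{(1-t/G)^K\}$, where $G$ is gamma distributed with shape $2K+1$ and unit scale. This function is positive and convex. With $\bar u=\int u\,dP_1$ and $\E(1/G)=1/(2K)$, Jensen's inequality gives
\[
\int Q_1(u)\,dP_1\ge Q_1(\bar u)\ge\{1-\bar u/(2K)\}^K.
\]
By Lemma \ref{lem:pilot}, $|\bar u|\le C_3$ for a constant $C_3$. If $K\ge C_3$, the right side is at least $e^{-C_3}$. For each of the finitely many smaller $K$, $Q_1$ has a positive minimum on $[-C_3,C_3]$.
\end{proof}

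\subsection{The separation rates}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} By Pinsker's inequality, no test has both error probabilities at most $\alpha$ if a mixture of null instances and a mixture of alternatives have divergence below $2(1-2\alpha)^2$.

First take $P_1=P_2=\Nsc(0,I_p)$, zero fits and responses in $\{-1,1\}$. Compare $(m^{(1)},m^{(2)})=(\theta,0)$ with $(0,0)$, where $\theta=cn^{-1/2}\le\delta$. The divergence is at most $n\theta^2$, and Jensen's inequality gives $\Delta^{(1)}\ge\theta^2e^{-p/\gamma^2}\ge\theta^2e^{-M}$. Thus $\rho_j^2\ge c/n$, which covers the term $d=0$.

Suppose that $\lambda\le n^{1/5}$ and $d\ge1$. If $d>\lambda/C_1$, then $c^d\lambda^d/d!\le(ceC_1)^d\le1$ for small $c$, so this term is also covered. If $d\le\lambda/C_1$, then $p>n^{1/2}$ and $q=1/\lambda$. Apply Theorem \ref{thm:example} with $K=d$ and
\[
\rho^2=c'\min\left\{\frac1n\left(\frac{\lambda}{C_1d}\right)^d,\ \frac{\delta^2}{(C_1d^j)^d}\right\},
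\]
where $c'\in(0,1)$ is small in terms of $\alpha$. It gives $\rho_j^2\ge\rho^2/C_1$. Since $d^d\le e^dd!$, this is at least $c$ times the $d$th term of $R_j(c)$.

If $\lambda>n^{1/5}$, then $nq^5=1$. Theorem \ref{thm:example} with $K=5$ and $\rho=c\delta$ gives $\rho_j^2\ge c\delta^2$, while $R_j(c)\le\delta^2$ for $c\le1$.

\emph{Upper bound.} If $\lambda>n^{1/5}$, use $n^{-1}\sum_i\{Y_i^{(1)}-\mhat^{(2)}(X_i^{(1)})\}\phi(X_i^{(1)})$ and its counterpart with the samples exchanged, taking $\phi=1$ for $j=2$. The first estimates $\int(m^{(1)}-m^{(2)})\phi\,dP_1$ with root mean squared error at most $\delta+Mn^{-1/2}\le C\delta$, and the second is analogous. Chebyshev's inequality gives $\rho_j\le C\delta$. The term $d=5$ shows that $R_j(1)\ge\delta^2/(5!)^2$.

If $\lambda\le n^{1/5}$, use the test of Section \ref{sec:upper}. By Theorem \ref{thm:upper} and Chebyshev's inequality, each statistic is within $2\alpha^{-1/2}\mathfrak e_K$ of its target, and its event $\Esc$ occurs, with probability at least $1-\alpha/2$. Hence $\rho_j\le C\mathfrak e_K$. For $d\le K^*$, the minimum in $R_j$ equals $\lambda^d/n$, so
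\[
\frac{(C_2\lambda)^d}{n\,d!}\le4^{-d}R_j(4C_2).
\]
The first term of $\mathfrak e_K$ is therefore at most $2C_2R_j(4C_2)^{1/2}$. For the second, let $d=K^*+1$. Since $d!/K!\le d^2\le4^d$, its square is at most $(16C_2^2)^d\delta^2/(d!)^j$. If $\lambda^d(d!)^{j-1}>n\delta^2$, this is the $d$th term of $R_j(16C_2^2)$. Otherwise $d>\log n$, and it is at most $1/n\le R_j(1)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
It suffices to evaluate $R_j(t)$ for each fixed $t>0$.

(i) We have $\max\{n^{-1},\,t\min(\lambda/n,\delta^2)\}\le R_j(t)\le e^{t\lambda}/n$, and $n\delta^2\to\infty$.

(ii) Write $d=y\log n/\log\log n$. Terms with $y>2$ are at most $t^d/d!\le1/n$ for sufficiently large $n$. Uniformly over $0\le y\le2$, we have $d!=n^{y+o(1)}$, $\lambda^d=n^{by+o(1)}$ and $t^d=n^{o(1)}$. The spacing of the admissible values of $y$ tends to zero, so
\[
\frac{\log R_j(t)}{\log n}\longrightarrow\max_{0\le y\le2}\min\{(b-1)y-1,\ -2a-jy\}.
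\]
For $b\le1$, the maximum is $-1$. For $b\ge1$, it is attained at $y=(1-2a)/(b+j-1)$ and equals $-2a-j(1-2a)/(b+j-1)$.

(iii) If $\lambda=n^{o(1)}$, each fixed term of $R_j(t)$ is $o(\delta^2)$. The terms with $d>d_0$ are at most $\delta^2\sup_{d>d_0}t^d/d!$, and letting $d_0\to\infty$ gives $R_j(t)=o(\delta^2)$. If $\lambda\ge n^{2\epsilon}$, the term $d=\lceil1/(2\epsilon)\rceil$ is of order $\delta^2$, and $R_j(t)\le e^t\delta^2$ always holds.
\end{proof}
\end{appendices}

\end{document}
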